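# Folds and Pleats: Sharp Dimension Thresholds for Classification by Non-increasing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience suggests that the shape of the data should dictate the size of a classifier. We make this precise for networks whose hidden layers are no wider than the input dimension $d$. Using linking classes and Steenrod squares, we follow the entanglement of two classes from layer to layer. For $d\ge21$, such networks classify all data of dimension $k$ if and only if $k<\frac12(d-1)$ for ReLU and tanh, $k<\frac23(d-1)$ for the square, GELU, SiLU and sine, and $k<\frac34(d-1)$ for the cubic $t^3-t$. No continuous activation passes the last threshold, at any depth. We deduce the exact minimum width for $k$-dimensional data, and a sharp rule for architecture selection by Betti numbers. The rule depends on the degrees in which they vanish, and not on their size.

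## 1 Introduction

A fully connected classifier is often built as a funnel, with no hidden layer wider than the one before. Its widths are found by trial or by search, and neither explains whether a funnel can represent the required decision at all. One would like to read the answer from the data.

Bianchini and Scarselli [2] and Guss and Salakhutdinov [6] measured a network by the Betti numbers of its decision regions. Yang, Sang and Cremers [19] applied this measure to each layer of a non-increasing network with polynomial or ReLU activation. They proposed to select an architecture by comparing its Betti numbers with those of the data. An upper bound on Betti numbers, however, cannot guarantee that an architecture succeeds. Two questions therefore remain. Which topological property of the data does guarantee that a non-increasing network suffices? What does a polynomial activation gain over ReLU?

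We answer both by following a cohomology class that records how two data classes are linked. A non-monotone neuron can change this class, but the change obeys a quadratic or cubic relation. These relations become binding exactly when the dimension of the data reaches two thirds or three quarters of $d-1$.

### 1.1 Our Contribution

We consider networks of unrestricted depth. a) We compute how a single neuron changes the linking class (Lemma 2). b) For two classes of codimension at least six, we determine exactly which dimensions guarantee classification by a non-increasing network (Theorem 1). c) We find the minimum width for $k$-dimensional data with any number of classes (Theorem 2). d) We give a sufficient condition on the Betti numbers of the data, and show that its range of degrees cannot be improved (Theorem 3).

## 2 Background

### 2.1 Networks, Data and Activations

A network is a composition $T_l\circ\sigma\circ\cdots\circ\sigma\circ T_1$ of affine maps and a coordinatewise activation $\sigma$, with input in $\mathbb R^d$. Its *width* is its largest hidden dimension. It is *non-increasing* if its hidden dimensions satisfy $d\ge n_1\ge n_2\ge\cdots$. After padding with unused neurons, every network of width at most $d$ is non-increasing.

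A *data set* is a finite family of disjoint compact sets $A_1,\dots,A_n\subset\mathbb R^d$. A network *classifies* it if its $j$-th output is strictly the largest on $A_j$. A compact set has *dimension at most $k$* if countably many Lipschitz images of $[0,1]^k$ cover it. This includes $k$-dimensional polyhedra and compact $C^1$ submanifolds.

Call a continuous function on an interval *unimodal* if it is monotone on each side of some point. We distinguish three types of continuous activation.

- **Type 0.** $\sigma$ is monotone. Examples are ReLU, tanh and $t^3$.
- **Type 1.** $\sigma$ is not monotone, but on each compact interval it is a finite composition of unimodal functions. Examples are $t^2$, GELU and SiLU. Sine is another, by repeated use of $\cos2u=2\cos^2u-1$.
- **Type 2.** There are $t_0<t_1<t_2<t_3$ such that $\sigma$ is strictly monotone between consecutive points and, after replacing $\sigma$ by $-\sigma$ if necessary, $\sigma(t_0)<\sigma(t_2)<\sigma(t_1)<\sigma(t_3)$. Examples are $t^3-t$ and $t+2\sin t$.

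A polynomial with $e$ local extrema, all of different values, has type $\min(e,2)$.

### 2.2 Homology and Linking

Coefficients are in $\mathbb F_2$ unless stated otherwise. See [8] for the standard facts we use.

**Linking class.** Let $A,B\subset\mathbb R^d$, and let $\Phi:\mathbb R^d\to\mathbb R^d$ be continuous with $\Phi(A)\cap\Phi(B)=\emptyset$. The *linking class* $\ell_\Phi\in H^{d-1}(A\times B)$ is the pull-back of the generator of $H^{d-1}(\mathbb R^d\setminus0)$ under $(x,y)\mapsto\Phi(y)-\Phi(x)$.

It vanishes if a hyperplane separates $\Phi(A)$ from $\Phi(B)$. It is unchanged when $\Phi$ is followed by a homeomorphism, because the space of pairs of distinct points has only one nonzero class in degree $d-1$.

**Steenrod squares.** Call $\xi\in H^{d-1}(A\times B)$ *$Sq$-trivial* if $Sq^n\xi=0$ for all $n>0$. Linking classes are $Sq$-trivial. Write $\xi(\alpha,\beta)=\langle\xi,\alpha\times\beta\rangle$. Let $Sq_n$ be the transpose of $Sq^n$, acting on homology, and let $\sum\overline{Sq}_n$ be the inverse of $\sum Sq_n$. For $Sq$-trivial $\xi$, the Cartan formula gives

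$$\xi(Sq_n\alpha,\beta)=\xi(\alpha,\overline{Sq}_n\beta).\tag{1}$$

**Chain products.** Let $X_0,\dots,X_q$ be alternately $A$ and $B$, and let $\xi^1,\dots,\xi^q$ be classes on $A\times B$. Pull $\xi^j$ back to $X_0\times\cdots\times X_q$ through the factors $X_{j-1}$ and $X_j$, and multiply the results. We denote the product by $[\xi^1,\dots,\xi^q]_A$ if $X_0=A$, and by $[\xi^1,\dots,\xi^q]_B$ if $X_0=B$.

### 2.3 Preliminary Results

The work of Ergen and Grillo [5] gives upper and lower bounds on the Betti numbers of ReLU decision regions. The work of Hanin and Sellke [7], Nguyen et al. [13] and Johnson [12] shows that narrow networks with monotone activations have restricted decision regions. Diffeomorphisms are used for narrow approximation in [11] and for classification in [20], and further obstructions for monotone activations appear in [4]. Cai [3] and Rochau et al. [15] ask what non-monotone activations can achieve at the smallest possible width.

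The closest work is that of Ren and Lim [14]. They prove that monotone layers of width $d$ preserve linking numbers, and that folding undoes the Hopf link. Our type 0 case is their obstruction combined with general position, and we include it for comparison. To our knowledge, the thresholds for types 1 and 2 are new.

We borrow three classical ideas. The combination of Steenrod squares with Alexander duality goes back to Thom [17]. The generation of vector fields from shears follows Andersén and Lempert [1]. The genericity argument is that of Sauer, Yorke and Casdagli [16].

## 3 Homological Structure of Non-increasing Networks

Write points of $\mathbb R^d$ as $(x',t)$, and call the lines $x'=\text{const}$ vertical. For $\tau=1,2$ put $P_\tau(x',t)=(x',p_\tau(t))$, where

$$p_1(t)=|t|,\qquad p_2(t)=\begin{cases}t+2,&t\le-1,\\-t,&-1\le t\le1,\\t-2,&t\ge1.\end{cases}$$

We call $P_1$ the *fold* and $P_2$ the *pleat*.

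### 3.1 Structure of Dense Layers

Two lemmas describe what a layer can do. All proofs are in the appendix.

**Lemma 1.** *A scalar network on $\mathbb R^d$ of width at most $d$, with continuous activations, is on each compact set a uniform limit of maps $\lambda\circ\Phi_N\circ\cdots\circ\Phi_1$. Here $\lambda$ is affine and each $\Phi_j$ is a homeomorphism or the pleat. If all activations have type 0 or 1, the fold can be used in place of the pleat. If all have type 0, homeomorphisms suffice.*

**Lemma 2.** *Let $A,B$ be compact, and suppose their images under $P_\tau\circ\Phi$ are disjoint. There are $Sq$-trivial classes $u^A,u^B,m^A,m^B$ with*

$$\ell_\Phi=u^A+m^A=u^B+m^B,\qquad \ell_{P_\tau\circ\Phi}=\ell_\Phi+m^A+m^B.\tag{2}$$

*They satisfy*

$$\begin{aligned}[u^B,m^A]_B&=0,&[u^A,m^B]_A&=0&&\text{if }\tau=1,\\ [m^A,u^B,m^A]_A&=0,&[m^B,u^A,m^B]_B&=0&&\text{if }\tau=2.\end{aligned}\tag{3}$$

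The class $m^A$ records the crossings at which $A$ lies below $B$ and the neuron reverses their order. The class $u^A$ records those whose order it keeps.

### 3.2 Dimension Thresholds on the Architectures

For $a\le b$ consider the conditions

$$(C_0)\ \ a+b<d-1,\qquad (C_1)\ \ 2a+b<2(d-1),\qquad (C_2)\ \ 2a+2b<3(d-1).$$

The argument has two halves. If $(C_\tau)$ holds, a small deformation leaves few changes of label on each vertical line, and a polynomial of degree $\tau+1$ in $t$ separates the classes. If it fails, we construct data whose linking numbers in different degrees are tied together by Steenrod squares. A neuron would have to remove them all at once, which (3) forbids.

**Theorem 1.** *Let $1\le a\le b\le d-6$, and let $\sigma$ be real analytic, non-affine and of type $\tau$. Non-increasing $\sigma$-networks classify every pair of disjoint compact sets in $\mathbb R^d$ of dimensions at most $a$ and $b$ if and only if $(C_\tau)$ holds.*

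*If $(C_2)$ fails, there is one pair of polyhedra of dimensions at most $a$ and $b$ that no network of width at most $d$ classifies, even if each neuron has its own arbitrary continuous activation.*

Let $W_\sigma(d,k)$ be the least width at which $\sigma$-networks classify every data set in $\mathbb R^d$ whose classes have dimension at most $k$.

**Theorem 2.** *Let $d\ge21$ and $1\le k\le d$. Let $\sigma$ have type $\tau$, and be either ReLU or real analytic and non-affine. Then*

$$W_\sigma(d,k)=\begin{cases}d+1,&k\ge\frac{\tau+1}{\tau+2}(d-1),\\[2pt] 2k+2,&k<\frac12(d-1),\ \tau=0,\\[2pt] \min(d,2k+1),&k<\frac{\tau+1}{\tau+2}(d-1),\ \tau=1,2.\end{cases}$$

## 4 Architecture Selection from Homology

### 4.1 A Criterion in Betti Numbers

Dimension can be replaced by the highest degree in which the data has a nonzero Betti number.

**Theorem 3.** *Let $d\ge21$, and let $\sigma$ be real analytic, non-affine and of type $\tau$. Let $k$ be the largest integer strictly below $\frac{\tau+1}{\tau+2}(d-1)$. Suppose the classes of a data set are polyhedra of codimension at least three whose Betti numbers, over every field, vanish in all degrees above $k$. Then a non-increasing $\sigma$-network classifies it. The statement is false with $k+1$ in place of $k$.*

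### 4.2 Interpretation

For inputs of the size of MNIST, $d=784$, the thresholds are as follows.

| Activation | Largest data dimension always classified at width 784 |
|---|---|
| ReLU, tanh, $t^3$ | 391 |
| $t^2$, GELU, SiLU, sine | 521 |
| $t^3-t$ | 587 |
| any continuous activation | at most 587 |

Below the threshold, the Betti numbers may be arbitrarily large without forcing a layer wider than the input. A polynomial activation helps through its shape and not through its degree: $t^2$ is stronger than $t^3$, and no polynomial has a higher threshold than $t^3-t$.

The lower bounds also survive the insertion of arbitrary homeomorphisms between hidden layers, such as invertible residual blocks, because homeomorphisms preserve the linking class.

## 5 Conclusion and Future Work

We have found the sharp condition on dimension, and on the vanishing of Betti numbers, that guarantees classification by a non-increasing network. The activation enters through one of three constants, $\frac12$, $\frac23$ or $\frac34$.

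Several questions remain open. First, our lower bounds for types 1 and 2 need codimension at least six, which is why Theorems 2 and 3 assume $d\ge21$. Second, the hard data sets are polyhedra, and we do not know whether closed manifolds have the same thresholds. Third, some analytic activations with repeated extreme values have none of the three types, and for these our proofs only place the constant between $\frac23$ and $\frac34$. Finally, we give no bound on depth.

## A Appendix

### A.1 Proof of Lemma 1

Pad the hidden layers to width $d$. Composition is continuous under locally uniform convergence, so we may approximate each factor separately. Affine maps of $\mathbb R^d$ are limits of invertible ones. An activation layer is a composition of maps that act on one coordinate each. It therefore suffices to treat a single function $\sigma$ on a compact interval.

A monotone function is a limit of homeomorphisms. A unimodal function is a limit of functions $c\pm|g|$, with $g$ a homeomorphism. This settles types 0 and 1.

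In general, approximate $\sigma$ by a piecewise linear function that has finitely many pieces, none constant, and is the identity near infinity. Call a maximal interval of monotonicity a *lap*. If there is only one lap, $\sigma$ is a homeomorphism.

Otherwise, choose a bounded lap $[t_1,t_2]$ whose image is shortest. The neighbouring laps contain points $t_0<t_1$ and $t_3>t_2$ with $\sigma(t_0)=\sigma(t_2)$ and $\sigma(t_3)=\sigma(t_1)$. After a piecewise linear change of variable, these four points are $-3,-1,1,3$ and $\sigma$ is affine between them. Then $\sigma=\tilde\sigma\circ p_2$, where $\tilde\sigma$ has two fewer laps. Induction finishes the proof. ∎

### A.2 Proof of Lemma 2

For a point of $A\times B$, write the images of its two components under $\Phi$ as $(x',s)$ and $(y',t)$. Let $Z$ be the set where $x'=y'$. On $Z$ we have $p_\tau(s)\ne p_\tau(t)$, so $Z$ splits into four disjoint compact sets, named as follows.

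| | $p_\tau(s)<p_\tau(t)$ | $p_\tau(s)>p_\tau(t)$ |
|---|---|---|
| $s<t$ | $u^A$ | $m^A$ |
| $s>t$ | $m^B$ | $u^B$ |

Pull back the generator $\theta$ of $H^{d-1}(\mathbb R^{d-1},\mathbb R^{d-1}\setminus0)$ under $y'-x'$. By excision, $H^*(A\times B,(A\times B)\setminus Z)$ is the direct sum of four groups, one for each set, and the Steenrod squares respect this sum. Define the four classes as the images in $H^{d-1}(A\times B)$ of the four components. They are $Sq$-trivial because the positive squares of $\theta$ vanish.

The same construction on $\mathbb R^d\setminus0$, applied to either half of the last coordinate axis, gives the generator of $H^{d-1}$. Hence

$$\ell_\Phi=u^A+m^A=u^B+m^B,\qquad \ell_{P_\tau\circ\Phi}=u^A+m^B,$$

which is (2).

Each class comes from cohomology relative to the complement of its set. A chain product therefore vanishes if the corresponding sets have no common point in the alternating product.

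For $\tau=1$, a common point would give $t_1<t_2<t_3$ with $|t_1|<|t_2|$ and $|t_2|>|t_3|$. This is impossible.

For $\tau=2$, it would give $t_1<t_2<t_3<t_4$ along which $p_2$ falls, rises and falls. The first fall forces $t_2>-1$, and the last forces $t_3<1$. But $p_2$ decreases on $[-1,1]$, so it cannot rise from $t_2$ to $t_3$. This proves (3). ∎

### A.3 Related Results

We use the following published facts.

1. **Alexander duality** [8]. For a compact polyhedron $A\subset\mathbb R^d$ and $0<r<d-1$, the class $\ell_{\rm id}$ pairs $H_r(A)$ perfectly with $H_{d-1-r}(\mathbb R^d\setminus A)$.
2. **Projective planes.** The real, complex and quaternionic projective planes have cells in dimensions $0,n,2n$, for $n=1,2,4$ respectively, and $Sq^n$ is nonzero on $H^n$ [8]. The Veronese maps, followed by stereographic projection, embed them semialgebraically in $\mathbb R^{3n+1}$.
3. **Triangulation** [9]. A homeomorphism of $\mathbb R^d$ carries any given finite family of compact semialgebraic sets to polyhedra.
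4. **Geometrical connectivity** [18]. Let $N$ be a compact connected smooth $d$-manifold with $(N,\partial N)$ $r$-connected, where $r\le d-4$. Then $N$ has a handle decomposition with no handle of index above $d-r-1$.
5. **Narrow ReLU networks** [7]. ReLU networks of width $w+1$ approximate all continuous functions on compact subsets of $\mathbb R^w$ uniformly.

### A.4 Related Lemmas

Lemma 3 supplies the hard data. Lemmas 4–6 supply the classifiers.

**Lemma 3.** *Let $\tau\in\{1,2\}$ and $a\le b\le d-6$, and suppose $(C_\tau)$ fails. There are disjoint compact polyhedra $A,B\subset\mathbb R^d$ of dimensions at most $a,b$, and a linear functional $\varepsilon$ on the $Sq$-trivial classes, with the following properties.*

1. *$\varepsilon(\ell_{\rm id})=1$.*
2. *If $\varepsilon(\xi^1)=\cdots=\varepsilon(\xi^{\tau+1})=1$, then $[\xi^1,\dots,\xi^{\tau+1}]_A$ and $[\xi^1,\dots,\xi^{\tau+1}]_B$ are both nonzero.*

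*Proof.* Put $i=d-1-b$ and $h=d-1-a$, so that $5\le i\le h$. The hypothesis gives

$$2i\le a\ \text{ and }\ 2h\le b\quad(\tau=1),\qquad\qquad 2i+2h\le d-1\quad(\tau=2).$$

In both cases $a\ge i+5$.

**Step 1: joining pieces.** We build $A$ from a union $Y$ of semialgebraic pieces of dimension at most $a$, placed in disjoint balls. One of the balls also contains a product of two spheres $T$, disjoint from $Y$, which will lie in $B$. By Fact 3 we may treat these sets, and the discs used below, as polyhedra. There are two operations.

- To *tube* two $r$-cycles, choose in each a small $r$-disc whose interior is open in $Y$. Connect the discs by a thin solid tube $D^r\times[0,1]$ along an arc, and replace them by $S^{r-1}\times[0,1]$.
- To *join* two $r$-spheres of $Y$, span them by discs whose interiors miss everything else, and tube these discs. This attaches a cylinder between the spheres.

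All sets have codimension at least six, so the tubes can be made to miss each other, $T$, and the rest of the configuration.

The cycles and spheres used will be distinct members of a basis of $H_*(Y)$. Each tubed cycle will be the only basis element passing through its disc. The tubes and the joins will form forests on these basis elements.

Let $Y^+$ be $Y$ together with the solid tubes between cycles, and let $Y'\subset Y^+$ be the result of tubing. For $r\ge2$ we have $H_r(Y^+)=H_r(Y)$. The group $H_r(Y^+,Y')$ has one generator for each tube between $r$-cycles. The map to it adds the coefficients at the two ends of the tube, and is onto by the forest condition. Thus $H_r(Y')$ is the subspace of $H_r(Y)$ in which tubed cycles have equal coefficients.

Next, the exact sequence of $(A,Y')$ shows that, for $r\ge2$, $H_r(A)$ is the quotient of $H_r(Y')$ that identifies joined spheres. Both descriptions respect the Steenrod squares, since they come from inclusions.

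**Step 2: a ladder through the degrees.** For $n=1,2,4$, let $E^n_r$ be the $(r-n)$-fold suspension of the corresponding projective plane. It consists of a bottom sphere $S^r$ and a top cell of dimension $r+n$, and $Sq_n$ sends its top class to its bottom class.

The space $E^n_r$ embeds in $\mathbb R^{r+2n+1}$. If $r+n\le a$, it therefore lies in a hyperplane. Cones from the two sides give two discs spanning its bottom sphere, which is as many as we need.

Take the pieces $E^2_r$ for $i\le r\le a-2$ and $E^1_r$ for $i<r\le a-2$. Among these, join bottom spheres of equal dimension and tube top cycles of equal dimension. This gives classes $s_r$ and $c_r$ of degree $r$ with

$$Sq_2c_{r+2}=s_r\quad(i\le r\le a-2),\qquad Sq_1c_{r+1}=s_r\quad(i<r\le a-2).\tag{4}$$

These relations form a path $s_i,\ c_{i+2},\ s_{i+1},\ c_{i+3},\ \dots,\ s_{a-2},\ c_a$.

**Step 3: further pieces for $\tau=1$.** Add four pieces.

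- Add $E^4_i$ and tube its top cycle to $c_{i+4}$. Call its bottom class $s'$.
- Add $E^4_{a-4}$ and join its bottom sphere to $s_{a-4}$. Call its top class $c'$.
- Add $V=S^i\times S^i\subset\mathbb R^{2i+2}$, and join its two factors to $s_i$ and $s'$. The factors bound the discs $D^{i+1}\times\mathrm{pt}$ and $\mathrm{pt}\times D^{i+1}$.
- Add two round $a$-spheres meeting transversally in a $(2a-d)$-sphere. Tube one to $c_a$ and the other to $c'$.

The last piece is homotopy equivalent to a wedge of spheres. The normal space at a point of the intersection is $\mathbb R^{h+1}\times\mathbb R^{h+1}$. Let $T=S^h\times S^h$ be a small torus in it, of dimension $2h\le b$. Each factor of $T$ links one of the two $a$-spheres once and does not link the other.

The new relations are

$$Sq_4c_{i+4}=s',\qquad Sq_4c'=s_{a-4}.\tag{5}$$

**Step 4: further pieces for $\tau=2$.** Put $j=a-i$, so that $j\ge i+h$. Let $E=E^4_{j-4}\subset\mathbb R^{j+5}$, with bottom sphere $S$, and fix $z_0\in S$. The segments from $z_0$ to $S$ fill a set of dimension at most $j-3$. Choose a smooth point of the top cell of $E$ outside this set.

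Let $\mu$ be a small round sphere about that point, in the normal space to $E$ in $\mathbb R^d$. It has dimension $d-1-j=i+h$ and links $[E]$ once. Give it a thin neighbourhood $\mu\times D^{j+1}$ with the standard product structure, in which parallel copies of $\mu$ are unlinked.

Choose once-linked spheres $S^{j-h}$ and $S^h$ in $D^{j+1}$, and let $S_\delta\subset\mathbb R^{i+1}$ be the sphere of radius $\delta$. Put

$$V=E\times S_\delta,\qquad R=\mu\times S^{j-h},\qquad T=\mu\times S^h.$$

The set $V$ lies in $\mathbb R^{a+6}\subset\mathbb R^d$, and for small $\delta$ it misses $\mu\times D^{j+1}$. Both $V$ and $R$ have dimension $a$, and $T$ has dimension $i+2h\le b$.

Fix $v\in S_\delta$. Add $V\sqcup R$ as a single piece, and connect it as follows.

- Join $\{z_0\}\times S_\delta$ to $s_i$, using the flat disc that it bounds.
- Join $S\times\{v\}$ to $s_{j-4}$, using the cone with apex $(z_0,2v)$.
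- Tube $R$ to $c_a$.

For small $\delta$, the interiors of the two discs miss $V$, each other, and $\mu\times D^{j+1}$. With $c'=[E\times\{v\}]$, the new relation is

$$Sq_4c'=s_{j-4}.\tag{6}$$

**Step 5: the set $B$ and the functional.** Call the classes $s_r,c_r,c'$, and $s'$ when present, *named*. By Step 1, they and the remaining standard generators of the pieces form a basis of $H_*(A)$ in degrees at least 2.

The only nonzero positive squares on this basis are (4), (5) or (6), and, for $\tau=2$, $Sq_4[V]=[S\times S_\delta]$. In particular, each $Sq_n$ sends basis elements to basis elements or to zero, and never sends two to the same basis element.

Let $U=\mathbb R^d\setminus A$, and let $\{e^*\}$ be the Alexander dual basis in $H_*(U)$. The linking numbers of the factors of $T$ can be computed within its own ball. They show that these factors represent $c_a^*$ and $c'^*$. For $\tau=2$, this uses that $\mathrm{pt}\times S^h$ bounds a disc missing $V$, and that parallel copies of $\mu$ are unlinked.

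Choose a compact polyhedron containing $T$ whose inclusion in $U$ is a homotopy equivalence. Triangulate it with $T$ as a subcomplex, and let $B$ be its $b$-skeleton. Then $H_r(B)\to H_r(U)$ is bijective for $r<b$ and onto for $r=b$. Named classes have degree at least $i$, so their duals lift to $B$. Fix such lifts.

Suppose $Sq_nc=s$ is one of the relations (4)–(6). Applying (1) to $\ell_{\rm id}$ on $A\times U$ shows that $\overline{Sq}_n$ is the transpose of $Sq_n$. Hence $\overline{Sq}_ns^*=c^*$ in $U$. The same holds in $B$, since $c^*$ has degree less than $b$. For every $Sq$-trivial $\xi$, equation (1) now gives

$$\xi(s,s^*)=\xi(Sq_nc,s^*)=\xi(c,c^*).$$

The relations connect all named classes. Therefore

$$\varepsilon(\xi):=\xi(e,e^*)$$

is the same for every named class $e$, and $\varepsilon(\ell_{\rm id})=1$.

**Step 6: the products.** We evaluate chain products on products of cycles, splitting each inner cycle by the diagonal map.

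Let $\tau=2$. The diagonal of $[T]$ has component $c_a^*\otimes c'^*$ in bidegree $(h,i+h)$. Since $E$ is a suspension and $j\ne i$, the diagonal of $[V]$ has component $c'\otimes s_i$ in bidegree $(j,i)$. Hence the value of $[\xi^1,\xi^2,\xi^3]_A$ on $c_a\times[T]\times[V]\times s_i^*$ is

$$\xi^1(c_a,c_a^*)\,\xi^2(c',c'^*)\,\xi^3(s_i,s_i^*)=1.$$

Reversing the order of the four cycles treats the other product.

Let $\tau=1$. Since $a-4>i$, we have $\overline{Sq}_4s_i^*=0$ and $Sq_4c_a=0$. Thus every $Sq$-trivial $\xi$ satisfies

$$\xi(s',s_i^*)=\xi(c_{i+4},\overline{Sq}_4s_i^*)=0,\qquad \xi(c_a,c'^*)=\xi(Sq_4c_a,s_{a-4}^*)=0.$$

The value of $[\xi^1,\xi^2]_B$ on $s_i^*\times[V]\times s'^*$ is therefore

$$\xi^1(s_i,s_i^*)\,\xi^2(s',s'^*)+\xi^1(s',s_i^*)\,\xi^2(s_i,s'^*)=1.$$

The value of $[\xi^1,\xi^2]_A$ on $c_a\times[T]\times c'$ is

$$\xi^1(c_a,c_a^*)\,\xi^2(c',c'^*)+\xi^1(c_a,c'^*)\,\xi^2(c',c_a^*)=1.\qquad∎$$

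**Lemma 4.** *Let $d\ge2$, and let $\sigma$ be real analytic and non-affine. Let $\mathcal M$ be the set of locally uniform limits of $\sigma$-networks $\mathbb R^d\to\mathbb R^d$ of width $d$. Then $\mathcal M$ contains every diffeomorphism.*

*Let $Q(x',t)$ be a monic polynomial in $t$ with coefficients smooth in $x'$. Then $\mathcal M$ contains $(x',t)\mapsto(x',Q(x',t))$ if $Q$ has degree 1, if $Q$ has degree 2 and $\sigma$ is not monotone, or if $Q$ has degree 3 and $\sigma$ has type 2.*

*Proof.* The set $\mathcal M$ is closed under composition. Choose $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$. Then

$$\frac{\sigma(t_0+\delta t)-\sigma(t_0)}{\delta\,\sigma'(t_0)}=t+c\,\delta t^2+O(\delta^2),\qquad c\ne0.$$

So a neuron can approximate the identity. It follows that $\mathcal M$ contains all affine maps, and $\sigma$ applied to any single coordinate.

*Diffeomorphisms.* Call a polynomial vector field $X$ *admissible* if $\mathcal M$ contains maps $\mathrm{id}+\delta X+o(\delta)$, locally uniformly as $\delta\to0$ from either side. Admissible fields form a vector space. This space is invariant under every polynomial automorphism that lies in $\mathcal M$ together with its inverse. It contains the affine fields and $x_1^2\partial_1$, whose linear conjugates span the homogeneous quadratic fields.

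Suppose all fields of degree at most $q$ are admissible, where $q\ge2$. By Euler's method, the flow $\phi_s$ of $X=x_2^q\partial_1$ lies in $\mathcal M$. If $X'$ is admissible, then $(\phi_s)_*X'$ is admissible and polynomial in $s$. Taking the coefficient of $s$ shows that $[X,X']$ is admissible.

The choices $X'=x_2^2\partial_2$ and $X'=x_1^2\partial_1$ give $x_2^{q+1}\partial_1$ and $x_1x_2^q\partial_1$. The homogeneous fields of degree $q+1$ are the sum of two irreducible $GL_d$-modules, one of which consists of the divergence-free fields. Our first field is divergence-free and the second is not, so their conjugates span both modules. By induction, all polynomial fields are admissible.

Up to a reflection, every diffeomorphism of $\mathbb R^d$ is smoothly isotopic to the identity. On a compact set, approximate the velocity field of the isotopy by polynomial fields that are piecewise constant in time. Euler's method then puts the diffeomorphism in $\mathcal M$.

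*Polynomials in $t$.* If $g(x',t)$ is continuous and increasing in $t$, then $(x',g(x',t))\in\mathcal M$, because mollifying $g$ and adding $\delta t$ gives a diffeomorphism.

If $\sigma$ is not monotone, then $t^2$ equals $g_1\circ\sigma\circ g_0$ on any given compact interval, for suitable homeomorphisms $g_0,g_1$ of $\mathbb R$. If $\sigma$ has type 2, the same holds for $t^3-t$. So these functions can be applied to the last coordinate.

Shears $t\mapsto t+\gamma(x')$, applied before and after, reduce $Q$ to $t$, $t^2$ or $t^3+\beta(x')t$. Only the last needs an argument. First apply the increasing map

$$t\mapsto s=\big(t^3+\max(\beta,0)\,t\big)^{1/3}.$$

Then apply $s\mapsto s^3-\rho^2s$, where $\rho=\max(-\beta,\delta)^{1/2}$. This second map is $t^3-t$ composed with positive rescalings that depend on $x'$. As $\delta\downarrow0$, the composition tends locally uniformly to $t^3+\beta t$. ∎

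**Lemma 5.** *Let $X_0,\dots,X_q\subset\mathbb R^d$ be compact sets of dimensions at most $k_0,\dots,k_q$, with $\sum k_j<qw$. For almost every polynomial map $g:\mathbb R^d\to\mathbb R^w$ of degree at most $q$, there are no distinct points $x_j\in X_j$ with $g(x_0)=\cdots=g(x_q)$. If $w=d-1$, there is a diffeomorphism of $\mathbb R^d$ after which no vertical line contains distinct points $x_j\in X_j$ for all $j$.*

*Proof.* Let $N$ be the dimension of the space of such maps. Polynomials of degree at most $q$ interpolate arbitrary values at $q+1$ distinct points. So each tuple of distinct points determines a subspace of bad maps of codimension $qw$, and this subspace depends smoothly on the tuple. The bad maps are therefore covered by countably many Lipschitz images of cubes of dimension $\sum k_j+N-qw<N$. They have measure zero.

For the last claim, choose a good $g$ close to the projection $(x',t)\mapsto x'$. Let $\chi$ be a smooth compactly supported function equal to 1 on all $X_j$. Then $(x'+\chi\cdot(g-x'),\,t)$ is the required diffeomorphism. ∎

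**Lemma 6.** *Let $d\ge2$, and let $\sigma$ be real analytic, non-affine and of type $\tau$. Let $A_1,\dots,A_n$ be a data set and $I_1,\dots,I_n$ open intervals. Suppose that on each vertical line some monic polynomial of degree $\tau+1$ sends the points of each $A_j$ into $I_j$. Then a scalar $\sigma$-network of width $d$ sends each $A_j$ into $I_j$.*

*Proof.* By compactness, a polynomial that works on one vertical line also works on all nearby lines. The conditions on the polynomial, including being monic, are convex. A smooth partition of unity in $x'$ therefore gives a single monic $Q(x',t)$ that works everywhere. Approximate it by Lemma 4. ∎

### A.5 Proofs of Main Theorems

**Proof of Theorem 1.** *Sufficiency.* Suppose $(C_\tau)$ holds. Apply Lemma 5 to the list $(B,A)$, $(A,B,A)$ or $(B,A,B,A)$, for $\tau=0,1,2$ respectively.

After the resulting diffeomorphism, read the labels upward along any vertical line, ignoring repetitions. They form a subword of $AB$, $BAB$ or $ABAB$ respectively. Hence some monic polynomial of degree $\tau+1$ is negative on the points of $A$ on that line and positive on those of $B$. Lemmas 4 and 6 give a network of width $d$ that classifies the pair.

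*Necessity.* Suppose $(C_\tau)$ fails. If $\tau=0$, take once-linked spheres of dimensions $a$ and $d-1-a\le b$. Otherwise take $A,B$ from Lemma 3.

Assume a network of width at most $d$ classifies the pair. Apply Lemma 1 to the difference of its two outputs. By compactness, some map $\lambda\circ\Phi_N\circ\cdots\circ\Phi_1$ is still negative on $A$ and positive on $B$. The two images are then disjoint at every stage, so we obtain linking classes

$$\ell_0=\ell_{\rm id},\quad \ell_1,\quad\dots,\quad \ell_N=0.$$

Homeomorphisms preserve the linking class. For $\tau=0$ this is already a contradiction.

For $\tau=1,2$, some factor $P_\tau$ must change the value of $\varepsilon$ from 1 to 0. By (2), exactly one of $\varepsilon(m^A)$ and $\varepsilon(m^B)$ equals 1 at this factor. Suppose it is $\varepsilon(m^A)$. Then (2) also gives $\varepsilon(u^B)=1$. By Lemma 3,

$$[u^B,m^A]_B\ne0\quad(\tau=1),\qquad [m^A,u^B,m^A]_A\ne0\quad(\tau=2).$$

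This contradicts (3). If instead $\varepsilon(m^B)=1$, the other relation in (3) is contradicted in the same way.

For $\tau=2$, this argument used only the continuity of the activations. This proves the last assertion of the theorem. ∎

**Proof of Theorem 2.** *Upper bounds.* Let $X$ be the union of the classes. It suffices to find a scalar network $F$ with $|F-j|<\frac12$ on $A_j$, since the outputs $2jF-j^2$ then classify.

First let $\sigma$ be analytic. Choose a smooth $f$ equal to $j$ on $A_j$. The shear $(x,t)\mapsto(x,t+f(x))$ and Lemma 4 show that width $d+1$ always suffices.

If $(\tau+2)k<(\tau+1)(d-1)$, apply Lemma 5 to $\tau+2$ copies of $X$. Each vertical line then contains at most $\tau+1$ points, and a monic polynomial of degree $\tau+1$ interpolates their labels. By Lemmas 4 and 6, width $d$ suffices. This argument is valid in every dimension $d\ge2$.

Lemma 5 with $q=1$ gives an affine map to $\mathbb R^{2k+1}$ that is injective on $X$. Apply the preceding argument to the image, in dimension $2k+1$ if $\tau\ge1$ and in dimension $2k+2$ if $\tau=0$. This gives the remaining upper bounds. For ReLU, the same affine map and Fact 5 give width $\min(d,2k+1)+1$.

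*Lower bounds.* Put

$$k_0=\Big\lceil\tfrac{\tau+1}{\tau+2}(d-1)\Big\rceil=d-1-\Big\lfloor\tfrac{d-1}{\tau+2}\Big\rfloor.$$

Since $d\ge21$, we have $k_0\le d-6$. The necessity part of Theorem 1 does not use analyticity. With $a=b=k_0$, it shows that $W_\sigma(d,k)>d$ for all $k\ge k_0$.

Next put $w=\min(d-1,2k)$. In a subspace $\mathbb R^{w+1}$, take once-linked spheres of positive dimensions at most $k$. Their difference vectors point in every direction of this subspace. Every affine map of rank at most $w$ therefore identifies a point of one sphere with a point of the other. Hence $W_\sigma(d,k)\ge\min(d,2k+1)$.

Finally, let $\tau=0$ and $2k+1\le d$. Take once-linked $k$-spheres in a subspace $\mathbb R^{2k+1}$, and restrict the network to that subspace. The type 0 argument above excludes width $2k+1$. ∎

**Proof of Theorem 3.** For each class in turn, add the cone over its 1-skeleton from a generic apex. An edge and a simplex of dimension at most $d-3$ span a proper affine subspace, and we choose the apex outside all such subspaces. The cones are then embedded and the enlarged classes remain disjoint. Each enlarged class is connected and simply connected, and its cohomology is unchanged in degrees at least 3. By the universal coefficient theorem, its integral cohomology vanishes above degree $k$.

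Take disjoint smooth regular neighbourhoods $N_j$ of these classes [10]. Since the codimension is at least three, $N_j$ and $\partial N_j$ are both simply connected. Lefschetz duality and the Hurewicz theorem show that $(N_j,\partial N_j)$ is $(d-k-1)$-connected. Since $k\ge3$, Fact 4 gives a Morse function on $N_j$ that is maximal on the boundary and has only critical points of index at most $k$.

Extend the downward gradient fields to a compactly supported field on $\mathbb R^d$, with flow $\phi_s$. The compact set

$$X_j=\bigcap_{s\ge0}\phi_s(N_j)$$

is the union of the descending manifolds in $N_j$, so it has dimension at most $k$.

By Theorem 2, a network of width at most $d$ classifies the sets $X_j$. It also classifies small neighbourhoods of them, and these contain the sets $\phi_s(N_j)$ for large $s$. By Lemma 4 we may precompose with a width-$d$ approximation of $\phi_s$. The result classifies the original data.

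For sharpness, note that $k+1=k_0\le d-6$. The proof of Theorem 1 gives two polyhedra of dimension at most $k+1$ that cannot be classified. Their Betti numbers vanish above degree $k+1$. ∎
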